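\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Simple Proof for the Shortest Temporal Exploration Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal graph is a sequence of graphs on the same $n$ vertices, one for each
time step. The Shortest Temporal Exploration Problem (STEXP) asks how few edges an
agent must traverse to visit every vertex, when it may wait or traverse one edge at
each time step. Balev, Sanlaville and Toullalan proved that, if every graph of the
sequence is connected, then $O(n^{1.5})$ edges suffice within $O(n^{3.5})$ time
steps. We give a short proof of their theorem, which consists of an exchange rule
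for $2n$ virtual agents and an averaging argument. The proof also gives a stronger
statement: $6n^{1.5}$ edges suffice within $4n^2$ time steps. This number of time
steps is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

In a transport or communication network, a link that is available now may be gone a
moment later. Such a network is described by a \emph{temporal graph}
$\mathcal G=(G_1,\dots,G_L)$, whose \emph{snapshot} $G_t$ contains the links
available at time step $t$; see \cite{survey} for an introduction. An agent moves
through $\mathcal G$ along a \emph{journey}. Since the agent may wait, arriving
early and traversing few edges are different objectives \cite{bui}.

The exploration problem, due to Michail and Spirakis \cite{ms}, asks for a journey
that visits all $n$ vertices. As usual, we assume that the snapshots are undirected,
connected and known in advance. Most of the literature minimizes the arrival time,
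whose worst case is $\Theta(n^2)$ \cite{ehk,ms}. If $D$ is the average, over the
vertices, of their largest degree in a snapshot, then Bastide et al.\ \cite{bastide}
obtain $O(n^{1.5}\sqrt{D\log n})$ time steps, and Meintrup \cite{meintrup} obtains
$O(nD\log^3(1+n/D))$. These results also bound the number of edges, but not below
$O(n^2)$ in general, because $D$ can be linear in $n$.

Balev, Sanlaville and Toullalan \cite{bst} introduced the STEXP, in which the number
of edges is minimized. Their main theorem \cite[Theorem~12]{bst} gives an
exploration with $O(n^{1.5})$ edges whenever $L\ge 12n^{3.5}+4n$. Its proof has five
lemmas: a conversion of many short paths into one short journey, a packing bound, a
bound on the size of ``journey-free'' sets, a layered partition into such sets, and
a halving step. Conditions for the existence of a short journey between two vertices
were studied further by Ilcinkas, Morawietz and Toullalan \cite{imt}.
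Table~\ref{tab:results} compares the bounds for exploration.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Sufficient lifetime} & \textbf{Edges traversed} & \textbf{Reference}\\ \hline
$(n-1)^2$ & $(n-1)^2$ & \cite{ms}\\ \hline
$12n^{3.5}+4n$ & $16n^{1.5}+4(n-1)$ & \cite{bst}\\ \hline
$4n^2$ & $6n^{1.5}$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Upper bounds for the STEXP with arbitrary connected snapshots.}
\label{tab:results}
\end{table}

\paragraph{Our contributions}
We prove the main theorem of \cite{bst} without any of its five lemmas. We put two
virtual agents on every vertex and exchange neighbouring agents, so that many of
them pass through each unvisited vertex at a small total cost. The real agent copies
the most efficient virtual one, and the process is repeated.
Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:general} gives
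the proof. The argument needs only $4n^2$ time steps. It therefore also answers the
question, raised in the conclusion of \cite{bst}, of whether $o(n^2)$ edges suffice
within $O(n^2)$ time steps.

Several ingredients have precedents. Repeatedly copying the best of several agents
is an idea of Erlebach, Hoffmann and Kammer \cite{ehk}. Meintrup \cite{meintrup}
averages over a random journey whose position stays uniformly distributed, and our
two agents per vertex play a similar role. Sliding agents simultaneously along a
path is a technique from robot dispersion \cite{kms}. The balance that produces the
exponent $1.5$, namely spending $O(n)$ edges to visit about $\sqrt m$ out of $m$
vertices, is that of \cite{bst}. What shortens the proof is the two-way exchange of
Lemma~\ref{lem:exchange}.

\section{Preliminaries}
\label{sec:prelim}

\begin{definition}[Temporal graph]
A temporal graph of \emph{lifetime} $L$ is a sequence $\mathcal G=(G_1,\dots,G_L)$
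of undirected graphs, its snapshots, on a common set $V$ of $n$ vertices. Throughout
the paper, every snapshot is connected.
\end{definition}

\begin{definition}[Journey]
A journey from $s$ is the itinerary of an agent that starts on the vertex $s$ and,
at each time step $t$, either waits or traverses one edge of $G_t$. It \emph{visits}
every vertex that the agent occupies, including $s$. It is an \emph{exploration} if
it visits all of $V$. Its \emph{length} is the number of edges traversed, counted
with repetition. Its \emph{arrival time} is the last time step at which the agent
moves, or $0$ if it never moves.
\end{definition}

Consecutive snapshots of $\mathcal G$ form a temporal graph themselves, so each
statement below applies to any time window that is long enough. We use one standard
fact, whose proof is recalled in Appendix~\ref{app:reach}.

\begin{lemma}[Reachability \cite{ms}]
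\label{lem:reach}
If $L\ge n-1$, then for all $u,v\in V$ there is a journey from $u$ to $v$ whose
arrival time, and hence whose length, is at most $n-1$.
\end{lemma}

\section{The STEXP in the general case}
\label{sec:general}

We construct $2n$ journeys at once and describe each of them by an agent. Only one
of these journeys will be kept, so the agents may freely share vertices and edges.
The first lemma brings many different agents to a given vertex without changing the
number of agents anywhere.

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $x\in V$, let $k$ be an integer with $1\le k\le n$, and let $L\ge k-1$. Suppose
that every vertex holds two agents. In $k-1$ time steps, the agents can move so that
at least $k$ of them visit $x$, they traverse at most $k(k-1)$ edges in total, and
every vertex again holds two agents.
\end{lemma}

\begin{proof}
Colour one agent on $x$ red and all the other agents white. We maintain the
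following invariant.
\begin{quote}
Every vertex holds two agents, at most one of which is red. The vertex $x$ holds a
red agent, and every red agent has visited $x$.
\end{quote}
Each time step will add one red agent. So, before time step $i\le k-1$, the set $R$
of vertices that hold a red agent has size $i<n$. Since $G_i$ is connected, it
contains a shortest path $x=v_0,v_1,\dots,v_d$ from $x$ to $V\setminus R$. The
vertices $v_0,\dots,v_{d-1}$ lie in $R$, so $1\le d\le i$.

Simultaneously for all $0\le j<d$, exchange the red agent on $v_j$ with a white
agent on $v_{j+1}$ (Figure~\ref{fig:exchange}). Thus $2d$ distinct agents traverse
one edge each, and the others wait. Every vertex still holds two agents, and there
is now one red agent on each vertex of $(R\setminus\{x\})\cup\{v_d\}$ and none
elsewhere. Both agents on $x$ are white. Colouring one of them red restores the
invariant.

After $k-1$ time steps there are $k$ red agents, and at most
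$\sum_{i=1}^{k-1}2i=k(k-1)$ edges have been traversed.
\end{proof}

\begin{figure}[h]
\centering
\begin{tabular}{l|cccc}
 & $x=v_0$ & $v_1$ & $v_2$ & $v_3$\\ \hline
before & $\mathbf A,\ a$ & $\mathbf B,\ b$ & $\mathbf C,\ c$ & $e,\ f$\\
after  & $a,\ b$ & $\mathbf A,\ c$ & $\mathbf B,\ e$ & $\mathbf C,\ f$
\end{tabular}
\caption{One time step of Lemma~\ref{lem:exchange} with $d=3$. Red agents (capital
letters) move away from $x$ and white agents move towards it. Then $a$ or $b$ is
coloured red.}
\label{fig:exchange}
\end{figure}

We now apply Lemma~\ref{lem:exchange} to every vertex of a set $S$, and we keep an
agent whose cost per visited vertex is at most the overall average.

\begin{lemma}[Averaging]
\label{lem:average}
Let $s\in V$, let $S$ be a set of $m\ge1$ vertices, and let $L\ge 2nm$. For some
integer $p\ge1$, there is a journey from $s$ that visits exactly $p$ vertices of
$S$, has length at most $3np/\sqrt m$, and has arrival time at most $4np$.
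\end{lemma}

\begin{proof}
Let $\lambda=n/\sqrt m$ and $k=\lceil\lambda\rceil\le n$. Start $2n$ agents on $s$.
During the first $n-1$ time steps, send two of them to each vertex by
Lemma~\ref{lem:reach}. Then apply Lemma~\ref{lem:exchange} to each $x\in S$ in turn.
Altogether this takes $n-1+m(k-1)\le n+n\sqrt m\le L$ time steps.

For an agent $a$, let $p_a$ be the number of vertices of $S$ that it visits, and let
$c_a$ be $n$ plus the number of edges that it traverses in the exchanges. Its
journey has length at most $c_a$. Each vertex of $S$ is visited by at least $k$
agents, so $\sum_a p_a\ge mk$. Since $n^2=m\lambda^2\le mk\lambda$ and
$k-1\le\lambda$, we have
\[
\sum_a c_a\;\le\;2n^2+mk(k-1)\;\le\;3\lambda mk\;\le\;3\lambda\sum_a p_a .
\]
Hence some agent $a$ satisfies $c_a\le3\lambda p_a$. With $p=p_a$, its journey has
the required length. Moreover, $n\le c_a\le 3np/\sqrt m$ gives $\sqrt m\le 3p$. So
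$p\ge1$, and the arrival time is at most $n+n\sqrt m\le 4np$.
\end{proof}

The theorem follows by repeating Lemma~\ref{lem:average} on the vertices that are
still unvisited.

\begin{theorem}
\label{thm:main}
Every temporal graph with $n$ vertices, connected snapshots and lifetime $L\ge4n^2$
has, from every starting vertex, an exploration of length at most $6n^{1.5}$.
\end{theorem}

\begin{proof}
We prove by induction on $m$ that, whenever $L\ge4nm$, any set $S$ of $m$ vertices
can be visited from any starting vertex by a journey of length at most $6n\sqrt m$.
The theorem is the case $S=V$.

For $m=0$ the agent does not move. For $m\ge1$, it follows the journey of
Lemma~\ref{lem:average} and waits until the end of time step $4np$. There remain
$m-p$ vertices of $S$ to visit and at least $4n(m-p)$ snapshots, so the induction
hypothesis applies from its current vertex. The total length is at most
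\[
\frac{3np}{\sqrt m}+6n\sqrt{m-p}\;\le\;6n\sqrt m,
\]
because $\sqrt m-\sqrt{m-p}=p/(\sqrt m+\sqrt{m-p})\ge p/(2\sqrt m)$.
\end{proof}

Since $4n^2\le12n^{3.5}+4n$ for every $n\ge1$, Theorem~\ref{thm:main} contains
\cite[Theorem~12]{bst}.

\section{Conclusion}

An exchange rule and an averaging argument show that connected snapshots always
allow an exploration with $6n^{1.5}$ edges within $4n^2$ time steps. The order of
this lifetime cannot be reduced, because some temporal graphs need $\Omega(n^2)$
time steps to be explored at all \cite{ehk}. We do not claim that the number of
edges is optimal. Balev, Sanlaville and Toullalan \cite{bst} conjecture that $O(n)$
edges suffice within $O(n^2)$ time steps, and our argument does not settle this.

\appendix
\section{Proof of Lemma~\ref{lem:reach}}
\label{app:reach}

\begin{proof}
Let $A_t$ be the set of vertices that an agent starting on $u$ can occupy after $t$
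time steps. Then $A_0=\{u\}$, and $A_{t-1}\subseteq A_t$ because the agent may wait.
If $A_{t-1}\ne V$, then the connected graph $G_t$ has an edge leaving $A_{t-1}$, so
the inclusion is strict. Hence $A_{n-1}=V$.
\end{proof}

\end{document}
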